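# How Many Observations Identify an Infection Source? Sharp Thresholds With and Without Infection Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection spreads by the discrete time Susceptible-Infected rule on a random $d$-regular graph with $n$ nodes, where $d\ge3$ is fixed. When about $n^\alpha$ nodes are infected, each of them is observed with probability $n^{\gamma-1}$. In the range $2\alpha+\gamma<2$, we determine the exact threshold for $\gamma$ when observed nodes also report when and by whom they were infected. Above it, an estimator that knows the parameters finds the source within a bounded number of hops. Below it, the data are asymptotically independent of the source. We also determine the exact threshold without these reports, for $\alpha$ below an explicit constant $\bar\alpha$. The two thresholds agree up to a critical value $\alpha_*<\bar\alpha$ and then separate. Infection times therefore do not lower the exponent $\alpha$ at which the source first becomes identifiable, but without them the source can be lost again as the outbreak grows. Finally, for $\alpha_*\le\alpha\le1-\varepsilon$, suitably placed one-bit monitors attain the timed exponent up to $\varepsilon$, with an error of at most $\varepsilon\log n$ hops.

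## I. Introduction

When a rumor or a disease moves through a large population, very little of it is recorded. A few users post publicly, or a few patients reach a clinic, and an investigator must work back from these cases to the origin. Anyone designing such a system needs to know how many cases are required, whether the time and the contact behind each case are worth collecting, and whether it matters which individuals are watched.

On a tree, the paths joining the observed nodes are transmission paths. In a network of small diameter this is no longer so. A transmission chain may be longer than the diameter, so the shortest route from the source to an observed node may pass through healthy nodes and carry no information. This can happen even while the infected nodes themselves form a tree. In this paper, we quantify the effect on random regular graphs.

### A. Related Works

Rigorous source estimation began with Shah and Zaman [2], who treated completely observed infections on trees. Zhu and Ying [3] introduced the sample path approach, which leads to the Jordan center. Incomplete observations on trees were studied in [1], [4], [5].

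We use the model of Luo, Tay and Leng [1], in which an infected node $u$ is observed with probability $q_u$. They showed that on a tree a most likely infection path starts at a Jordan center of the observed nodes, and they gave heuristics for general networks. They dispensed with two inputs used by Pinto, Thiran and Vetterli [6], the infection time and the infecting neighbor, and left the benefit of infection times open. They also noted that $q_u\in\{0,1\}$ describes active monitoring.

The closest guarantees on networks with cycles are those of Zhu and Ying [7] and of Zhu, Chen and Ying [8]. Both concern Erdős–Rényi graphs of at least logarithmic degree. The first uses a complete snapshot. The second allows partial observations, provided an infected node has $\Omega(\log n)$ observed neighbors on average. The converses in both papers apply once the whole network is infected. Here the degree is bounded, the observed fraction is polynomially small, and the source can be hidden while almost all nodes are healthy.

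Our threshold has the form of the sparse mixture boundary of Ingster [9] and Donoho and Jin [10]. Mossel and Sridhar [11] used sparse mixtures for a different problem on cascades. Our converses are related to census and robust reconstruction on trees [12], [13], although our state space grows with $n$. We borrow the interpolation of non-backtracking operator norms from Lubetzky and Peres [14]. Definition 2 is modeled on a variance inequality for Poisson processes [15].

### B. Our Contributions

We define two explicit curves $\gamma_S(\alpha)\ge\gamma_T(\alpha)$ and prove the following.

(i) With infection times and infecting neighbors, the source can be found within a bounded number of hops if $\gamma>\gamma_T(\alpha)$. It is asymptotically independent of the data if $\gamma<\gamma_T(\alpha)$ and $2\alpha+\gamma<2$.

(ii) With the observed set alone, the same dichotomy holds at $\gamma_S(\alpha)$ for $\alpha<\bar\alpha$. We have $\gamma_S=\gamma_T$ exactly when $\alpha\le\alpha_*$, and $\alpha_*<\bar\alpha$ for every degree and every infection probability.

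(iii) Let $\gamma_*=\gamma_T(\alpha_*)$. A single placement of $n^{\gamma_*+\varepsilon}$ one-bit monitors locates the source within $\varepsilon\log n$ hops for each known $\alpha\in[\alpha_*,1-\varepsilon]$. For $\alpha_*<\alpha<\bar\alpha$ and small $\varepsilon$, this budget is polynomially smaller than any budget $\sum_uq_u$ that suffices with equal $q_u$.

The converses are the main difficulty. There are no false reports to hide the source, and the observed set can be visibly clustered, so we cannot compare it with a uniform sample. We show instead that different branches of the infection conceal one another.

Section II gives the model. Sections III and IV treat the two sides of the thresholds, and Section V treats chosen monitors. Section VI concludes. Four technical proofs are in the appendices.

## II. Problem Formulation

In this section, we describe the model, define the thresholds, and couple the infection with a branching walk.

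### A. Infection Spreading Model

Fix $d\ge3$ and $p\in(0,1)$, and put $b=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes. A uniformly random source $v^*$ is infected at time $0$. In each slot, every uninfected node with an infected neighbor becomes infected with probability $p$. Equivalently, the infection times satisfy
$$T(x)=\tau_x+\min_{x'\sim x}T(x'),\qquad x\ne v^*,$$
where the delays $\tau_x$ are independent and geometric on $\{1,2,\dots\}$ with parameter $p$. A minimizing neighbor is the *infector* of $x$. The *passage time* of a path is the sum of the delays of its nodes other than the first.

Let $\lambda=\log(1-p+pb)$. For fixed $\alpha,\gamma\in(0,1)$, put
$$t=\lfloor\alpha\log n/\lambda\rfloor,\qquad q=n^{\gamma-1}.$$
Except in Section V, each node infected by time $t$ is *explicit* with probability $q$, independently. Let $V_{\mathbf e}$ be the set of explicit nodes. As in [1], the other infected nodes look the same as healthy ones.

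About $n^\alpha$ nodes are infected and about $n^{\alpha+\gamma-1}$ are explicit. The condition $2\alpha+\gamma<2$ says that the product of these numbers is polynomially smaller than $n$.

### B. Observations and Source Estimator

The *snapshot* is $V_{\mathbf e}$. The *timed observation* also gives the infection time and the infector of each explicit node. Estimators know $G$, $p$, $q$ and $t$.

**Definition 1.** An observation $O$ *locates* the source if some estimator $\hat v$ satisfies
$$\lim_{D\to\infty}\limsup_{n\to\infty}\mathbb P(\operatorname{dist}(\hat v,v^*)>D)=0.$$
It *hides* the source if the total variation distance between $(G,O,v^*)$ and $(G,O,v')$ tends to zero, where $v'$ is an independent uniform node.

If the source is hidden, any list of $o(n)$ candidates misses it with probability tending to one.

A Jordan center is the center of a smallest ball containing all of $V_{\mathbf e}$. We instead fix a radius $\ell$ and take
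$$\hat v\in\arg\max_v|V_{\mathbf e}\cap B(v,\ell)|.\tag{1}$$
Breadth first search from the explicit nodes computes (1) in time $O(n|V_{\mathbf e}|)$.

### C. Some Notations and Definitions

1) We write "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $n$ and may change from line to line. The sum of $k$ independent delays is $S_k$.

2) Let $g(y)=\log(1-p+pb^y)$ and $h(y)=yg'(y)-g(y)$. The function $g$ is strictly convex, with $g(0)=0$, $g(1)=\lambda$ and $\mathbb Ee^{-g(y)\tau}=b^{-y}$.

3) Define
$$\Phi(\alpha,y)=\frac{(1-y)(1-\alpha)+\alpha g(y)/\lambda}{y},\qquad \gamma_S(\alpha)=1-\min_{1/2\le y\le1}\Phi(\alpha,y).$$

4) Let $y_*$ solve $g(y_*)=(1-y_*)\lambda$, and put
$$\alpha_*=\frac{\lambda}{y_*(\lambda+g'(y_*))},\qquad\gamma_*=2-\frac1{y_*},\qquad\gamma_T(\alpha)=\gamma_S(\min(\alpha,\alpha_*)).$$

5) Let $\alpha_1=\lambda/g'(1)$, $\alpha_2=\lambda/(\lambda+h(1/2))$ and
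$$\bar\alpha=\sup\{\alpha\le\alpha_2:2\alpha+\gamma_S(\alpha)<2\}.$$

The following lemma is proved in Appendix A.

**Lemma 1.**

(a) For $\alpha\le\alpha_2$, the minimizer $y(\alpha)$ of $\Phi(\alpha,\cdot)$ is the largest $y\le1$ with $\alpha h(y)\le\lambda(1-\alpha)$. At this point, $\gamma_S(\alpha)=1-\alpha(g'(y)-h(y))/\lambda$. In particular, $\gamma_S(\alpha)=1-\alpha$ for $\alpha\le\alpha_1$.

(b) The function $\gamma_S$ is convex. It decreases strictly to $\gamma_S(\alpha_*)=\gamma_*$ and then increases strictly. Also, $y(\alpha)\ge y_*$ for $\alpha\le\alpha_*$.

(c) We have $\alpha_1<\alpha_*<\bar\alpha$, and $2\alpha+\gamma_S(\alpha)<2$ for $\alpha<\bar\alpha$.

(d) If $1-\alpha\le\gamma<\gamma_S(\alpha)$, then $\alpha_1(2-\alpha-\gamma)<1-\gamma$.

For example, $d=21$ and $p=0.05$ give $\alpha_1\approx0.435$, $\alpha_*\approx0.736$, $\bar\alpha\approx0.79$ and $\gamma_*\approx0.413$.

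### D. A Branching Description

Let $\mathcal E$ be the set of directed edges of $G$. The *successors* of $e\in\mathcal E$ are the $b$ edges leaving its head, other than its reversal.

A *particle* sits on a directed edge and fires after an independent delay. When it fires, it becomes explicit with probability $q$, and it places $b$ children on the successors in uniformly random order. Positions are thus independent of delays and of explicit status. The *branching walk* starts at time $0$ with one particle on each edge leaving $v^*$.

We generate $G$ by pairing half-edges uniformly. The result is simple with probability bounded away from zero [16], so whp statements survive conditioning on simplicity.

**Lemma 2.** Suppose that $2\alpha+\gamma<2$. The infection and the branching walk can be coupled so that whp the following holds at time $t$. The explicit nodes are the heads of the explicit particles, these heads are distinct, and their chains of infectors follow the particles' ancestral lines, with the same times.

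*Proof.* Process the particles in order of birth. Call a particle genuine if its parent is genuine or is the source, and its head is neither $v^*$ nor the head of an earlier genuine particle. This decision does not use the particle's own delay or status. Assigning these to its head therefore produces the infection process.

The source is explicit with probability $o(1)$. Otherwise, the claim can fail only if, for some explicit particle $z$ and some particle $z'$ born by time $t$, the union of their ancestral lines is not mapped injectively into $G$. This union has $O(t)$ edges, so the probability for a given pair is $O(t^2/n)$. By Markov's inequality, for every $\delta>0$ there are whp at most $n^{\alpha+\gamma-1+\delta}\cdot n^{\alpha+\delta}$ pairs. ∎

## III. Source Estimation Above the Thresholds

In this section, we analyze (1). The estimator relies on the few explicit nodes whose transmission chains are unusually short. Fix $y\in(0,1)$ and put
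$$\ell=\lfloor tg'(y)/\log b\rfloor,\qquad\mu=qb^\ell\,\mathbb P(S_\ell\le t).$$

View the genealogy of the branching walk as a $d$-regular tree whose root $o$ is the source, and let $|z|$ be the generation of $z$. Let $N(z,j)$ count the explicit particles within tree distance $\ell-j$ of $z$. The next lemma is proved in Appendix B.

**Lemma 3.** We have $\mu=qe^{t(g'(y)-h(y))+o(t)}$ and $\mathbb EN(o,0)\le C\mu$. Suppose that $\mu\ge n^\varepsilon$. There is $c=c(d,p,y)>0$ such that, for each $\eta>0$ and some constant $K$, with probability at least $1-\eta-o(1)$,
$$N(o,0)\ge\mu/K,\qquad N(z,j)\le K\mu\big(e^{-c(|z|+j)}+n^{-\varepsilon/4}\big)\quad\text{for all }z\text{ and }j\ge0.$$

We now show that the cycles of $G$ create no competing centers.

**Proposition 1.** Suppose that $2\alpha+\gamma<2$ and that, for some $\varepsilon>0$,
$$\mu\ge n^\varepsilon,\qquad qe^{\lambda t}b^\ell/n\le\mu n^{-\varepsilon}.\tag{2}$$
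For each $\eta>0$ there is $K'$ such that, with probability at least $1-\eta-o(1)$:

(a) at least $\mu/K'$ explicit nodes are joined to $v^*$ by a path with at most $\ell$ edges and passage time at most $t$;

(b) every node $v$ satisfies $|V_{\mathbf e}\cap B(v,\ell)|\le K'\mu\big(e^{-c\operatorname{dist}(v,v^*)}+n^{-\varepsilon/4}\big)$.

*Proof.* By Lemma 2 we may work with the branching walk. Part (a) then follows from Lemma 3.

For (b), condition on delays and statuses that satisfy Lemma 3. Whp the number $k$ of explicit particles is at most $n^{\varepsilon/4}qe^{\lambda t}$. Let $\mathcal T$ be the tree spanned by them and $o$. Since $\alpha+\gamma-1<1/2$, whp $\mathcal T$ has $o(\sqrt n)$ nodes and is embedded injectively. Condition on its embedding. The remaining half-edges are paired uniformly.

Explore $B(v,\ell)$ breadth first. Since $\mu\le Cqe^{\lambda t}$, (2) gives $b^\ell=o(n)$. Each new pairing therefore lands on a given node with probability at most $2/n$. If a pairing made from distance $j-1$ lands on $z\in\mathcal T$, give it weight $N(z,j)$. Give all other pairings weight zero.

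Consider the last edge outside $\mathcal T$ on a shortest path from $v$ to an explicit node. This shows that $|V_{\mathbf e}\cap B(v,\ell)|$ is at most the total weight, plus $N(v,0)$ if $v\in\mathcal T$. Since $\sum_zN(z,j)\le3kb^{\ell-j}$, the conditional means of the weights sum to at most
$$C\ell kb^\ell/n\le\mu n^{-\varepsilon/2}.$$

Fix $D\le n$ and truncate the weights at $M=K\mu(e^{-cD}+n^{-\varepsilon/4})$. Chernoff's bound for adapted variables in $[0,M]$ shows that their sum exceeds $AM$ with probability at most $(en^{-\varepsilon/4}/A)^A$. For a large constant $A$, we can take a union bound over $v$ and $D$.

If $D=\operatorname{dist}(v,v^*)$, every weighted pairing has $|z|+j\ge D$, so the truncation changes nothing. Likewise $N(v,0)\le M$ when $v\in\mathcal T$. This proves (b). ∎

**Theorem 1.** If $\alpha<\bar\alpha$ and $\gamma>\gamma_S(\alpha)$, the snapshot locates the source. For every $\alpha\in(0,1)$, if $\gamma>\gamma_T(\alpha)$, the timed observation locates the source.

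*Proof.* For the first claim, discard explicit nodes at random if necessary. By Lemma 1(c), we may then assume that $2\alpha+\gamma<2$. Take $y$ slightly smaller than $y(\alpha)$. Lemma 1(a) gives
$$\gamma-1+\alpha(g'(y)-h(y))/\lambda>0,\qquad\alpha h(y)<\lambda(1-\alpha).$$
These inequalities imply (2). By Proposition 1, the source has a larger count in (1) than every node beyond a constant distance depending on $\eta$.

For the second claim, discard the nodes infected after time $\alpha_*\log n/\lambda$ and apply the first. ∎

## IV. Source Estimation Below the Thresholds

In this section, we show that the starting position of a branch can be replaced by a uniform one with a negligible change in the law of the data.

The *record* of a branch is the counting measure that lists the positions and firing times of its explicit particles. For the snapshot we omit the times. The *layer* $\mathcal X_\sigma$ is $\mathcal E\times\{\sigma\}$ in the timed case and $\mathcal E$ otherwise. Given $G$, let $M_s(e)$ be the law of the record up to time $s$ of a branch started on $e$ at time $0$. Let $\bar M_s$ be its average over $e$.

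Let $P$ be the transition matrix that moves to a uniform successor. It is doubly stochastic. Let $\Pi$ be the matrix with all entries $1/(nd)$. For each fixed $\delta>0$, whp
$$\|P^k-\Pi\|_{\ell^{1/y}\to\ell^{1/y}}\le n^\delta b^{-(1-y)k},\qquad0\le k\le t,\quad\tfrac12\le y\le1,\tag{3}$$
and the same holds for the transpose.

To see this, recall that whp all nontrivial adjacency eigenvalues $\xi$ satisfy $|\xi|\le2\sqrt b+o(1)$ [17]. On functions of mean zero, $bP$ is unitarily similar to a block diagonal matrix. Its blocks are $\pm1$, or bounded triangular $2\times2$ blocks whose diagonal entries solve $\theta^2-\xi\theta+b=0$ [14, Prop. 3.1]. This gives (3) for $y=1/2$. The case $y=1$ is trivial, and Riesz–Thorin interpolation gives the rest.

### A. Records That Tolerate Extra Points

Write $[x]$ for a one-point record, and put $\nabla_xF(Y)=F(Y+[x])-F(Y)$.

**Definition 2.** A random record $Y$ is *$\nu$-tolerant* on a layer $\mathcal X$ if, for every bounded $F$,
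$$\nu\sum_{x\in\mathcal X}\big(\mathbb E\nabla_xF(Y)\big)^2\le\mathbb E\big[F(Y)^2\big]+\frac\nu2\sum_{x\in\mathcal X}\mathbb E\big[(\nabla_xF(Y))^2\big].\tag{4}$$

**Lemma 4.** Suppose that, given a $\sigma$-field $\mathcal C$, the record $Y$ is a fixed record plus a finite sum of independent records $Y_i$. Suppose that for each $x\in\mathcal X$ there are $\mathcal C$-measurable weights $w_i(x)\ge0$ with $\sum_iw_i(x)\le1$, and $\mathcal C$-measurable sets $\mathcal G_i(x)$ of records having no point in $\mathcal X$, such that:

(a) $8\nu w_i(x)\,\mathbb P(Y_i=r\mid\mathcal C)\le\mathbb P(Y_i=r+[x]\mid\mathcal C)$ for $r\in\mathcal G_i(x)$;

(b) $8\nu\sum_xw_i(x)\le1$ for each $i$;

(c) $R_x=\sum_iw_i(x)\mathbf 1\{Y_i\in\mathcal G_i(x)\}$ has mean at least $3/4$ for each $x$.

Then $Y$ is $\nu$-tolerant on $\mathcal X$.

*Proof.* Split $\nabla_xF=R_x\nabla_xF+(1-R_x)\nabla_xF$. Since $\mathbb E[(1-R_x)^2]\le1/4$, the Cauchy–Schwarz inequality gives
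$$(\mathbb E\nabla_xF)^2\le2\big(\mathbb E[R_x\nabla_xF]\big)^2+\tfrac12\mathbb E\big[(\nabla_xF)^2\big].$$
Now condition on $\mathcal C$, and put $\varphi_i(r)=\mathbb EF(Y-Y_i+r)-\mathbb EF(Y)$. By Jensen's inequality,
$$\nu\sum_x\big(\mathbb E[R_x\nabla_xF]\big)^2\le2\nu\sum_{i,x}\sum_{r\in\mathcal G_i(x)}w_i(x)\mathbb P(Y_i=r)\big(\varphi_i(r+[x])^2+\varphi_i(r)^2\big).$$
The record $r+[x]$ determines $(r,x)$. By (a) and (b), the right side is at most $\frac12\sum_i\mathbb E[\varphi_i(Y_i)^2]$. The $\varphi_i(Y_i)$ are projections of $F(Y)$ onto orthogonal subspaces, so this is at most $\frac12\mathbb E[F(Y)^2]$. Averaging over $\mathcal C$ proves (4). ∎

We multiply signed measures on records by convolution. Let $\mathbf 1$ be the unit mass at the empty record, and let $\nabla_x$ also denote the unit mass at $[x]$ minus $\mathbf 1$. Put $m=\lceil\log^2n\rceil$.

Fix an integer $J$ and numbers $0<\nu_1\le\dots\le\nu_s\le1$. A *$(J,\nu)$-background* is a sum of $Jm$ independent records such that, for each $\sigma\le s$, either all of them are $\nu_\sigma$-tolerant on $\mathcal X_\sigma$, or $\nu_\sigma nd\le1$.

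**Lemma 5.** Let $\mathcal L$ be the law of a $(J,\nu)$-background. For $j\le J$, $y\in[1/2,1]$ and any real function $K$ on $\mathcal X_{\sigma_1}\times\dots\times\mathcal X_{\sigma_j}$,
$$\Big\|\sum_xK(x)\,\nabla_{x_1}*\dots*\nabla_{x_j}*\mathcal L\Big\|_1\le C_J\|K\|_{1/y}\prod_{i=1}^j\nu_{\sigma_i}^{\,y-1}.$$

*Proof.* Let $Y'$ be a sum of $m$ independent $\nu$-tolerant records. Apply (4) to each in turn, conditioning on the earlier ones and averaging over the later ones. This gives
$$\nu\sum_x\big(\mathbb E\nabla_xF(Y')\big)^2\le2\mathbb E[F(Y')^2]+2^{2-m}nd\,\|F\|_\infty^2.\tag{5}$$
Now let $|F|\le1$, let $Y$ have law $\mathcal L$, and put $a(x)=\mathbb E\nabla_{x_1}\cdots\nabla_{x_j}F(Y)$. Use (5) with a separate group of $m$ records for each coordinate in a tolerant layer. The errors are smaller than any power of $n$. Sum directly over the other coordinates, whose total weights $\nu_\sigma nd$ are at most one. We obtain
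$$\|a\|_2^2\prod_i\nu_{\sigma_i}\le C_J.$$
Since $\|a\|_\infty\le2^J$, we get $\|a\|_{1/(1-y)}\le C_J\prod_i\nu_{\sigma_i}^{y-1}$. Hölder's inequality completes the proof. ∎

### B. Relocating a Branch

The next result is the core of both converses.

**Proposition 2.** Let $s\le t$, $y\in[1/2,1]$ and $\varepsilon>0$. Suppose that (3) holds with $\delta=\varepsilon/8$, and that
$$q\,\nu_\sigma^{\,y-1}e^{g(y)\sigma}\le n^{-\varepsilon}\quad\text{for all }\sigma\le s.\tag{6}$$
There is $J=J(d,p,\varepsilon)$ such that, for large $n$, every $e$, and the law $\mathcal L$ of any $(J,\nu)$-background,
$$\|(M_s(e)-\bar M_s)*\mathcal L\|_1\le n^{-\varepsilon/2}.$$

*Proof.* Condition on the delays and statuses. Let $\mathcal T$ consist of the particles that are explicit by time $s$ and their ancestors. For $z\in\mathcal T$, let $M_z(e)$ be the law of the record of its subtree when $z$ sits on $e$. Then
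$$M_z(e)=D_z(e)*\mathbb E\Big[\prod_{z'}M_{z'}(e_{z'})\Big].\tag{7}$$
The product is a convolution over the children of $z$ in $\mathcal T$, and the $e_{z'}$ are distinct uniform successors of $e$. If $z$ is explicit, then $D_z(e)=\mathbf 1+\nabla_x$, where $x$ is its entry in the record. Otherwise $D_z(e)=\mathbf 1$. With $\Pi^\perp=I-\Pi$ acting on the variable $e$, we must bound $\Pi^\perp M_z$ at the initial particle.

*Step 1: expansion.* Visit $\mathcal T$ in depth first order, with parents before children. The initial particle carries $\Pi^\perp$. At every other particle, split $M_z=\Pi M_z+\Pi^\perp M_z$. The first part is a probability measure that depends on no position, and in that case we skip the subtree. At a particle carrying $\Pi^\perp$, substitute (7), and split $\mathbf 1+\nabla_x$ if the particle is explicit. Stop expanding a term as soon as it contains $J$ factors $\nabla$.

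Suppose that a particle carries $\Pi^\perp$ and its subtree is finished without any $\nabla$. At a deepest such particle, $\Pi^\perp$ acts on a constant, so the term vanishes. The remaining terms are indexed by the sets $S$ of particles carrying $\nabla$, where $1\le|S|\le J$. The particles carrying $\Pi^\perp$ are exactly those of the tree $\langle S\rangle$ formed by $S$ and its ancestors.

*Step 2: terms with $|S|=j<J$.* Such a term equals $\sum_xK_S(x)\nabla_{x_1}*\dots*\nabla_{x_j}$, convolved with a probability measure that does not depend on $x$.

Cut $\langle S\rangle$ below each member of $S$ and below each branching particle. This leaves at most $2j$ paths. The kernel $K_S$ is obtained from a point mass by applying the following maps, one coordinate at a time.

- A path with $k+1$ particles applies $\Pi^\perp(P\Pi^\perp)^k=P^k-\Pi$.
- A member of $S$ with descendants in $S$ duplicates a coordinate. This is an isometry of $\ell^{1/y}$.
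- A cut passes from a position to the positions of the retained children. This nonnegative kernel has row sums one and column sums at most one, so it is a contraction.

By (3),
$$\|K_S\|_{1/y}\le(bn^\delta)^{2j}\,b^{-(1-y)|\langle S\rangle|}.$$
Lemma 5 now bounds the norm of the term, after convolution with $\mathcal L$, by
$$C_Jn^{2\delta j}\,b^{-(1-y)|\langle S\rangle|}\prod_{z\in S}\nu_{T(z)}^{\,y-1},\tag{8}$$
where $T(z)$ is the firing time of $z$.

*Step 3: terms with $|S|=J$.* The unexpanded subtrees all hang from the ancestral line of the last member of $S$. Write $\Pi^\perp=I-\Pi$ along this line. This gives at most $2^t$ signed terms. Each is an expectation over the positions on the line and the positions offered to its children.

Fix those positions. The unexpanded subtrees contribute a probability measure. Members of $S$ on the line contribute point masses to the kernel. Each component of $\langle S\rangle$ off the line contributes a kernel as in Step 2. Hence (8) holds with an additional factor $(2b)^t$.

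*Step 4: summation.* We average over delays and statuses, adding the members of $S$ in depth first order. Each adds a new path of $k\ge1$ particles, attached at one of at most $t$ places. There are at most $b^k$ choices for that path, and its delays are independent of those already used. Their sum is at most the firing time of the new member, and $\nu_\sigma^{y-1}$ is nonincreasing in $\sigma$. Each member therefore contributes a factor of at most
$$n^{2\delta}tq\sum_{k\le t}\sum_{\sigma\le s}b^{yk}\,\mathbb P(S_k=\sigma)\,\nu_\sigma^{\,y-1}\le t^3n^{2\delta-\varepsilon}\le n^{-2\varepsilon/3}.$$
Here we used $\mathbb P(S_k=\sigma)\le e^{g(y)\sigma}b^{-yk}$ and (6). The total is at most
$$C_J\Big(\sum_{1\le j<J}n^{-2\varepsilon j/3}+(2b)^tn^{-2\varepsilon J/3}\Big).$$
Since $t\le\log n/\lambda$, a large constant $J$ suffices. ∎

### C. Observations with Infection Times

It remains to find a background inside the infection itself. Let $s_0$ be the largest integer with $qe^{\lambda s_0}\le c_0$, where $c_0=c_0(d,p)$ is small.

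The expected number of explicit particles in a branch of duration $s_0$ is at most $1/100$. The same bound holds for the particles other than a given $z$, conditional on the delays along the line of $z$. Indeed, the side branches start at distinct times, at most $b$ at once, so this expectation is at most $qt+Cqe^{\lambda s_0}$.

For timed records, put
$$\omega(s)=\max_{s'\le s}\max_e\|M_{s'}(e)-\bar M_{s'}\|_1.$$
The next lemma, proved in Appendix C, says that a branch which has forgotten its origin is tolerant.

**Lemma 6.** Suppose that $1-\gamma>\alpha_1$, that (3) holds for a small enough $\delta$, and that $s\le t$ satisfies $t\,\omega(s)=o(1)$. There is $c=c(d,p)>0$ such that a record with law $\bar M_s$ is $\nu_\sigma$-tolerant on $\mathcal X_\sigma$ for all $s_0\le\sigma\le s$, where $\nu_\sigma=cqe^{\lambda\sigma}/n$.

For $\sigma<s_0$ we have $\nu_\sigma nd\le1$, once $c$ is small. Thus $Jm$ independent records of this kind form a background.

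**Theorem 2.** If $\gamma<\gamma_T(\alpha)$ and $2\alpha+\gamma<2$, the timed observation hides the source.

*Proof.* If $\alpha+\gamma<1$, whp nothing is observed. Otherwise $\gamma<\gamma_T(\alpha)\le\gamma_S(1-\gamma)$, and Lemma 1(d) gives $1-\gamma>\alpha_1$.

Take $y=y(\min(\alpha,\alpha_*))$. The function $\Phi(\cdot,y)$ is nondecreasing because $y\ge y_*$, and it is constant if $y=y_*$. Hence $\Phi(\alpha',y)\le1-\gamma_T(\alpha)$ for all $\alpha'\le\alpha$. With $\nu_\sigma$ as in Lemma 6 and $\alpha'=\lambda\sigma/\log n$,
$$q\nu_\sigma^{\,y-1}e^{g(y)\sigma}=Cn^{y(\gamma-1+\Phi(\alpha',y))}.$$
So (6) holds for some $\varepsilon\in(0,1-\gamma)$.

Fix a graph satisfying (3), and put $\Delta=\lfloor(\varepsilon/4)\log_bn\rfloor$. We bound $\omega$ by induction in steps of length $\Delta$. First, $\omega(\Delta)\le2qb^\Delta$.

Suppose that $t\,\omega(s-\Delta)=o(1)$, and run a branch until time $\Delta$. Except with probability $qb^\Delta$, its record is still empty. Let $H\le b^\Delta$ be the number of unfired particles. In each slot a particle is replaced by one or by $b$ particles, so convexity gives
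$$\mathbb E[1/H]\le(1-p+p/b)^\Delta.$$
Thus $H\ge Jm$ except with probability $n^{-c}$.

Given the history, these particles start independent branches. Relocate $Jm$ of them to independent uniform edges, at a cost of at most $Jm\,\omega(s-\Delta)$. By Lemma 6, they now form a background. Relocate the others one at a time by Proposition 2, at a total cost of at most $b^\Delta n^{-\varepsilon/2}$. The resulting law does not depend on the initial edge. Therefore
$$\omega(s)\le2Jm\,\omega(s-\Delta)+n^{-c}.$$
There are $O(1)$ steps, so the induction continues up to time $t$ and gives $\omega(t)=o(1)$. Apply this to the $d$ initial branches and use Lemma 2. ∎

### D. Observations Without Infection Times

For $\alpha>\alpha_*$ the induction above is unavailable, because the source may have been locatable at an earlier time. We obtain the background from the randomness of the graph instead. The next lemma is proved in Appendix D.

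**Lemma 7.** Suppose that $1-\alpha<\gamma<\gamma_S(\alpha)$ and $2\alpha+\gamma<2$. Fix $J$ and $\delta'>0$, and start a branch on a uniform edge. Whp, conditional on $G$ and on the history up to time $t-s_0$, its untimed record is the sum of a $(J,\nu)$-background and an independent record, where $\nu_\sigma=n^{\alpha+\gamma-2-\delta'}$ for all $\sigma$.

**Theorem 3.** If $\gamma<\gamma_S(\alpha)$ and $2\alpha+\gamma<2$, the snapshot hides the source.

*Proof.* The case $\alpha+\gamma<1$ is trivial. If $\alpha+\gamma=1$, we increase $\gamma$ slightly, since the original snapshot can be recovered by thinning. So assume that $\alpha+\gamma>1$.

Take $y=y(\alpha)$. With $\nu$ as in Lemma 7, the left side of (6) is at most $n^{y(\gamma-\gamma_S(\alpha))+\delta'}$. Thus (6) holds for small $\delta'$.

Order the $d$ initial branches at random. The last one starts on a uniform edge, so it supplies a background. Proposition 2 holds for every starting edge, so we can relocate the other $d-1$ branches. One of the relocated branches then supplies a background for relocating the last. The resulting record is independent of $v^*$ given $G$. Lemma 2 completes the proof. ∎

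Theorems 1–3 and Lemma 1 combine as follows.

**Corollary 1.**

(a) Let $\gamma_*<\gamma<1$, and let $\alpha(\gamma)<\alpha_*$ solve $\gamma_S(\alpha)=\gamma$. For $\alpha<\alpha(\gamma)$, even the timed observation hides the source. For $\alpha(\gamma)<\alpha\le\alpha_*$, the snapshot alone locates it.

(b) Let $\alpha_*<\alpha<\bar\alpha$ and $\gamma_*<\gamma<\gamma_S(\alpha)$. The timed observation locates the source and the snapshot hides it. The earlier snapshot at $\alpha_*$, which has polynomially fewer nodes, locates it.

## V. Source Estimation with Chosen Monitors

In this section, we take $q_u\in\{0,1\}$, and call $u$ a *monitor* if $q_u=1$. Theorem 1 used infection times only to recover an earlier snapshot. We show that a bounded number of monitors around a node can approximately recover its earlier state.

**Theorem 4.** For each $\varepsilon>0$ there is a randomized placement, depending only on $G$, $p$ and $\varepsilon$, that whp uses at most $n^{\gamma_*+\varepsilon}$ monitors and has the following property. For each fixed $\alpha\in[\alpha_*,1-\varepsilon]$, an estimator that knows the placement, the time $t$ and the infected monitors is whp within $\varepsilon\log n$ hops of the source.

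*Proof.* Choose $\gamma\in(\gamma_*,\gamma_*+\varepsilon)$ with $\gamma<1$ and $2\alpha_*+\gamma<2$. Choose $y$ so that (2) holds uniformly for time exponents near $\alpha_*$. We take a small constant $\delta$ and then a large constant $R$. Put $\Lambda=\lceil\delta\log n\rceil$ and $A=db^{R-1}$.

*Placement.* Make each node a *hub* with probability $n^{\gamma-1}$. From each node at distance $R$ from a hub, follow a non-backtracking path outward for $(1+\lfloor p/(\lambda\delta)\rfloor)\Lambda$ steps, always taking the first available half-edge. Call this path an *arm*, and make every $\Lambda$th node on it a monitor.

A ball and its arms fail to form a tree with probability $O(\log^2n/n)$. Whp this happens at no hub, so each hub has $A$ disjoint arms, and there are $O(n^\gamma)$ monitors.

*Decoding.* Put
$$a=\big(1+\lfloor p(\alpha-\alpha_*)/(\lambda\delta)\rfloor\big)\Lambda,\qquad t_\pm=\lfloor t-a/p\rfloor\pm\Lambda.$$
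Both $\lambda t_\pm/\log n$ are $\alpha_*+O(\delta)$. *Flag* a hub if the $a$th node of each of its arms is infected. Let $(\ell_-,\mu_-)$ and $(\ell_+,\mu_+)$ be the quantities of Section III at times $t_-$ and $t_++R$. We apply (1) to the flagged hubs, with radius $\ell_+$. In applying Proposition 1 below, hubs play the role of explicit nodes.

*The count at the source.* Call a hub slow if the passage time from it to one of these $A$ monitors exceeds $t-t_-$. By Chernoff's bound this has probability $o(1)$. A hub infected by time $t_-$ is flagged unless it is slow.

Given $G$, slowness is increasing in the delays, whereas having passage time at most $t_-$ is decreasing. Consider the self-avoiding paths from $v^*$ with at most $\ell_-$ edges and passage time at most $t_-$. By Harris's inequality and Lemma 3, the expected number of them that end at a slow hub is $o(\mu_-)$. By Proposition 1(a), whp the count at $v^*$ is at least
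$$\mu_-/\log n\ge n^{-C\delta}\mu_+.$$

*Flagged hubs were reached early.* Call an arm invaded if it contains $v^*$, or if one of its nodes is infected by time $t$ through an edge outside the hub's tree. Suppose that a hub is flagged although no node within $R$ hops of it is infected by time $t_+$. Then each arm is either invaded or has passage time less than $t-t_+$ over its first $a$ nodes.

The latter events are independent. Each has probability at most $n^{-c}$, where $c>0$ does not depend on $R$.

To bound invasions, expose the hub's tree first, and then expose edges as the infection reaches them. Whp at most $n^{1-\varepsilon/2}$ nodes are infected. Until that number is exceeded, each new pairing meets the tree with probability $O(\log n/n)$. On this event, the probability that a given hub is flagged in this way is at most
$$2^An^{-cA/2}+(Cn^{-\varepsilon/2}\log n)^{A/2-1},$$
which is $o(1/n)$ for large $R$. So whp every flagged hub is within $R$ hops of a node infected by time $t_+$. Call such a hub early.

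*The counts far from the source.* Among the nodes more than $\varepsilon\log n$ hops from $v^*$, choose one whose $\ell_+$-ball contains the largest number $X$ of early hubs. Given the history up to $t_+$, each early hub is infected by time $t_++R$ with probability at least $p^R$. Hence at least $p^RX/2$ of these hubs are infected by then, with conditional probability at least $p^R/2$.

Proposition 1(b) now implies that whp $X\le n^{-c'}\mu_+$, where $c'>0$ does not depend on $\delta$. Taking $C\delta<c'$ completes the proof. ∎

## VI. Conclusion

We have found sharp thresholds for source identification from limited observations on random regular graphs. Infection times and infecting neighbors leave the threshold unchanged up to the outbreak size $n^{\alpha_*}$. Beyond that size, and within the range of our converses, their whole benefit to the exponent is obtained by looking back to the snapshot at $\alpha_*$. One-bit monitors can be arranged to obtain the same benefit, with a weaker error guarantee.

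Several cases remain open. Our converses require $2\alpha+\gamma<2$, because beyond this range collisions between transmission chains affect the explicit nodes. They do not cover data that certify nodes as healthy. For $\alpha\ge\bar\alpha$ we have not determined the snapshot threshold. We also do not know whether some placement of monitors beats the exponent $\gamma_*$.

## Appendix A: Proof of Lemma 1

We have $h'(y)=yg''(y)>0$ and
$$\partial_y\Phi=\big(\alpha h(y)/\lambda-(1-\alpha)\big)/y^2.$$
So $y(\alpha)$ equals $1$ up to $\alpha_1$, decreases strictly to $1/2$ at $\alpha_2$, and then stays constant. Substitution gives (a).

The function $\gamma_S$ is a maximum of affine functions. Its derivative is $(1-y-g(y)/\lambda)/y$ at $y=y(\alpha)$, which changes sign at $y=y_*$. Strict convexity of $g$ gives $1/2<y_*<1$. Direct substitution gives $y(\alpha_*)=y_*$ and $\Phi(\alpha,y_*)=1/y_*-1$. This proves (b), and shows that $\alpha_1<\alpha_*<\alpha_2$.

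For (c), the function $2\alpha+\gamma_S(\alpha)$ is convex and equals $1$ at zero. It suffices to prove $2\alpha_*+\gamma_*<2$, which is equivalent to $g'(y_*)>\lambda$. Let $y_0\in(0,1)$ solve $g'(y_0)=\lambda$. We need $y_0<y_*$, that is, $g(y_0)+\lambda y_0<\lambda$.

Put $L=\log b$ and $u=\lambda/L$, so that $p=(b^u-1)/(b-1)$. Let $\psi(x)=\log\frac{\sinh(x/2)}{x/2}$. Solving for $y_0$ gives
$$\begin{aligned}g(y_0)+\lambda y_0&=(1+u)\log\frac{1-p}{1-u}+u\log\frac up\\&=\lambda+(1+u)\psi((1-u)L)-\psi(L)-u\psi(uL).\end{aligned}$$
The function $\psi$ is convex, vanishes at zero, and is positive elsewhere. So $\psi((1-u)L)\le(1-u)\psi(L)$, and the last expression is less than $\lambda$.

For (d), put $x=1-\gamma\le\alpha$. For some $y$ we have
$$(1-y)(1-\alpha)+xg(y)/\lambda<yx.$$
Convexity gives $g(y)/\lambda\ge1-(1-y)/\alpha_1$. Hence $(1-y)(1-\alpha+x-x/\alpha_1)<0$, which gives the claim. ∎

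## Appendix B: Proof of Lemma 3

Put $\theta=g(y)$. Tilting the delay law by $e^{-\theta\tau}$ gives a geometric law $\mathbb P_\theta$ with parameter $u=g'(y)/\log b$, and
$$b^k\mathbb P(S_k\le s)=b^{(1-y)k}\sum_{\sigma\le s}e^{\theta\sigma}\mathbb P_\theta(S_k=\sigma).$$
By the local limit theorem, this is at most $Cb^{(1-y)k}e^{\theta s}/\sqrt{k+1}$. It is of that order when $|k-us|\le\sqrt s$ and $s$ is large. This gives the formula for $\mu$. It also gives $c>0$ such that
$$q\sum_{k\le\ell-j}b^k\mathbb P(S_k\le t-i)\le C\mu e^{-3c(i+j)}\quad\text{for }i,j\ge0.\tag{9}$$
In particular, $\mathbb EN(o,0)\le C\mu$.

Let $|z|=i$. Let $U_z(j)$ count the explicit particles in the subtree of $z$ that are at most $\ell-j$ generations below it. Since $z$ fires no earlier than time $i$, we can bound this count by starting the subtree at time $i$. For each fixed integer $r$,
$$\mathbb E[U_z(j)^r]\le C_r\big(\mu e^{-3c(i+j)}+t\big)^r.\tag{10}$$
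To prove this, add the members of an $r$-tuple one at a time. A new member either lies on an existing ancestral line, which allows $O(rt)$ choices, or leaves those lines $a$ generations below $z$. In the second case there are at most $r$ departure points for each $a$, and (9) applies to the fresh delays with $j+a$ in place of $j$. Summing over $a$ gives (10).

By Markov's inequality,
$$\mathbb P\big(U_z(j)>K\mu e^{-2c(i+j)}+n^{\varepsilon/2}\big)\le C_r\big(e^{-c(i+j)}/K+tn^{-\varepsilon/2}\big)^r.$$
Choose $r$ large and then $K$ large. The sum over $j\le\ell$ and over all particles with $i\le t$ is then less than $\eta/2+o(1)$. The upper bound in the lemma follows, after enlarging $K$, from
$$N(z,j)\le\sum_{z'}U_{z'}(j+|z|-|z'|),$$
where $z'$ ranges over $z$ and its ancestors. Only those with $|z'|\le t$ contribute.

For the lower bound, fix $R$. Choose $R'$ so that all particles of generation $R$ fire by time $R'$ with probability at least $1-\eta/4$. Apply (10) with $r=2$ to their independent subtrees, with $(\ell,t)$ replaced by $(\ell-R,t-R')$. By the Paley–Zygmund inequality, each contains at least $c_{R,R'}\mu$ suitable explicit particles, with a probability bounded below independently of $R$ and $R'$ for large $n$. Taking $R$ large completes the proof. ∎

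## Appendix C: Proof of Lemma 6

The unfired particles form a Galton–Watson process with offspring $1$ or $b$ and mean $e^\lambda$. Its normalized size converges almost surely to a positive limit [18].

Count generations from $0$ at the initial particle. With $u_1=pbe^{-\lambda}$, the expected number of particles of generation $k$ that fire in slot $s_0$ is
$$pe^{\lambda(s_0-1)}\,\mathbb P\big(\mathrm{Bin}(s_0-1,u_1)=k\big).\tag{11}$$
Moreover,
$$u_1s_0=\frac{1-\gamma}{\alpha_1}\log_bn+O(1).\tag{12}$$

Put $k_1=\lceil(1+3\delta)\log_bn\rceil$, where $1+3\delta<(1-\gamma)/\alpha_1$. Let $Z$ count the particles of a branch that fire in its slot $s_0$ and have generation at least $k_1$. By (11) and (12), those of smaller generation have expected number $o(e^{\lambda s_0})$. Thus, for $z_0=c_1e^{\lambda s_0}$ with a suitable $c_1(d,p)>0$,
$$\mathbb P(Z\ge z_0)\ge0.99,\qquad\mathbb EZ\le Cz_0.$$

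Fix $\sigma$, and identify $\mathcal X_\sigma$ with $\mathcal E$. Let $\mathcal C$ be the history up to time $\sigma-s_0$. Let $e_1,\dots,e_H$ be the positions of the particles then unfired, and let $Y_i$ be their records up to time $s$. For a small constant $c_2$, we have $H\ge c_2e^{\lambda(\sigma-s_0)}$ with probability at least $0.99$. On this event put $w_i(x)=1/H$, and otherwise put $w_i(x)=0$.

Call $e$ *good for $x$* if $P^k(e,x)\ge1/(2nd)$ for all $k_1\le k\le t$. By (3) with $y=1/2$, all but $O(n^{1-\delta})$ edges are good for any given $x$. Each $e_i$ is uniform and independent of the genealogy, so it is good with probability $1-o(1)$. If it is not good, put $\mathcal G_i(x)=\emptyset$.

Suppose that $e_i$ is good, and condition on $\mathcal C$. Consider a particle $z$ in this branch that fires at time $\sigma$. Condition on the delays along its line and on the positions of the line and its children. With probability at least $1-qt$, no particle of the line is explicit. The rest of $Y_i$ is a sum of at most $bt$ independent records, each within $\omega(s)$ of its relocated version.

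Consequently, conditioning on the position of $z$ changes the law of $Y_i$ by $o(1)$ in total variation. Let $Z(x)$ count the particles contributing to $Z$ that sit on $x$. Summing over $z$, we get for every set $\mathcal B$ of records
$$\mathbb E[Z(x);Y_i\in\mathcal B]\ge\frac{\mathbb E[Z;Y_i\in\mathcal B]-o(z_0)}{2nd}\ge\frac{z_0\big(\mathbb P(Y_i\in\mathcal B)-0.01-o(1)\big)}{2nd}.$$
Take
$$\mathcal B=\Big\{r:\mathbb E[Z(x);Y_i=r]<\frac{z_0}{4nd}\mathbb P(Y_i=r)\Big\}.$$
It follows that $\mathbb P(Y_i\in\mathcal B)\le0.02+o(1)$.

Let $\mathcal G_i(x)$ consist of the records outside $\mathcal B$ with no point at time $\sigma$. By the choice of $s_0$, it has probability at least $0.97-o(1)$. This verifies condition (c) of Lemma 4.

For $r\in\mathcal G_i(x)$, making one of the particles counted by $Z(x)$ explicit gives
$$\mathbb P(Y_i=r+[x])\ge q\,\mathbb E[Z(x);Y_i=r]\ge\frac{qz_0}{4nd}\mathbb P(Y_i=r).$$
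Finally, $\nu_\sigma w_i(x)\le(c/c_2)qe^{\lambda s_0}/n$. Conditions (a) and (b) of Lemma 4 therefore hold for small $c$. ∎

## Appendix D: Proof of Lemma 7

Put $\beta=\alpha+\gamma-1$. Then $0<\beta<1/2$, and $e^{\lambda(t-s_0)}$ is of order $n^\beta$. For a small $\delta>0$, let
$$k_0=\lfloor(1-\beta+4\delta)\log_bn\rfloor,\qquad W=\{k\in\mathbb Z:k_0-3\delta\log_bn<k\le k_0\}.$$
Lemma 1(d) and (12) give $k_0\le u_1s_0$. Also $b^{k_0}=o(n)$.

Identify a directed edge with the half-edge at its tail. Run the branch until time $t-s_0$, pairing a particle's half-edge only when it fires. Whp this exposes a tree with at most $n^{\beta+\delta}$ edges, and at least $n^{\beta-\delta/2}$ unfired particles sit on distinct unpaired half-edges. From them form $Jm$ disjoint *groups*. Each group consists of $2k_0+1$ *classes* of size $\lfloor n^{\beta-\delta}\rfloor$.

We claim that whp, if (3) holds, every group $\Gamma$ satisfies
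$$\sum_{k\in W}\sum_{e\in\Gamma}P^k(e,x)\ge n^{\beta-1-4\delta}\quad\text{for every }x\in\mathcal E.\tag{13}$$

By (3) and the Cauchy–Schwarz inequality, at least $n^{-2\delta}b^{k_0}/2$ edges start a non-backtracking walk that reaches $x$ in $k_0$ steps. The first $k_0$ edges of such a walk meet at most $2k_0$ classes. So for some class $\mathcal A\subset\Gamma$, at least $cn^{-2\delta}b^{k_0}/\log n$ edges start such a walk whose first $k_0$ edges avoid $\mathcal A$.

Fix $x$ and any class $\mathcal A$. Explore backward from $x$ for $k_0$ levels, never initiating a pairing at $\mathcal A$. Call a new pairing that lands in $\mathcal A$ a *hit*, and do not continue from it. There are $o(n)$ pairings in total. By Chernoff's bound, half of $\mathcal A$ remains unpaired except with probability $e^{-n^c}$. While it does, each new pairing is a hit with conditional probability at least $|\mathcal A|/(2nd)$.

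The levels before $W$ expose $O(n^{-3\delta}b^{k_0})$ edges. The branch has exposed fewer still, because $\beta<1/2$. For the class found above, the levels in $W$ therefore make at least $cn^{-2\delta}b^{k_0}/\log n$ new pairings.

For a fixed class, the probability that this many pairings occur but yield fewer than $n^{\delta/2}$ hits is at most $e^{-n^c}$. We may thus take a union bound over $x$ and all classes. Each hit at a level in $W$ adds at least $b^{-k_0}$ to the left side of (13). This proves the claim.

Since $P$ is doubly stochastic, (13) remains true after shifting $W$ to the right. Shift it to end at $\lfloor u_1s_0\rfloor$. On the shifted window, (11) is at least $n^{-C\delta}e^{\lambda s_0}$.

Now condition on $G$ and on the history. Let $Y_i$ be the untimed record of the $i$th particle of $\Gamma$, and put $a_i(x)=\mathbb P(Y_i=[x])$. Given that a specified particle of that branch is explicit, it is the only one with probability at least $0.99$, by the choice of $s_0$. Since $qe^{\lambda s_0}$ is bounded below, (11) and (13) give
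$$\sum_{i\in\Gamma}a_i(x)\ge n^{\beta-1-C\delta}\ge8n^{\beta-1-\delta'}=8\nu,$$
provided $\delta$ is small.

Apply Lemma 4 with $w_i(x)=a_i(x)/\sum_{i'}a_{i'}(x)$, and with $\mathcal G_i(x)$ containing only the empty record. Conditions (a) and (b) hold because $8\nu w_i(x)\le a_i(x)$. Condition (c) holds because each $Y_i$ is empty with probability at least $0.99$. The records of the $Jm$ groups are therefore $\nu$-tolerant. They are independent of one another and of the rest of the record. ∎
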